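# A SHORT PROOF OF THE CORRECTED LIMIT LAW OF THE FUNCTIONAL k-NEAREST NEIGHBORS CONDITIONAL MODE ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouanani and Mohammedi stated a central limit theorem for the k-nearest neighbors (k-NN) local linear estimator of the conditional mode in the single functional index model. Their statement needs a correction. Once the locating function is allowed to change sign, as their hypotheses require, their bandwidth condition makes the normalized error tend to zero. We work under weakened forms of their regularity hypotheses, with independent observations, a nondegenerate mode and a negligible bias. We prove that their limit law, with the same rate and variance, holds if and only if $kh^5\to\infty$, where $h$ is the bandwidth for the response. The proof of normality uses only second moments and Lindeberg's theorem.

**Keywords:** Conditional mode, k-nearest neighbors, Local linear estimation, Asymptotic normality, Single functional index model.

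## 1. Introduction

The asymptotic normality of the kernel estimator of a mode goes back to Parzen [14], and was refined by Eddy [9] and Romano [16]; see Chacón [7] for a survey. For the conditional mode given a functional covariate, it was studied by Ezzahrioui and Ould-Saïd [10] with local constant weights, and by Bouanani et al. [3, 5] with the local linear weights of Barrientos-Marin et al. [1]. Chikr-Elmezouar et al. [8] considered the consistency of the k-NN version. Bouanani and Mohammedi [4, Theorem 4.1] stated its asymptotic normality in the single functional index model, and that theorem is our subject.

The argument of [4] follows Parzen's route and imports three results:

- a lemma of Burba et al. [6], to enclose the random radius between two deterministic ones;
- the fixed-bandwidth central limit theorem of [3];
- convergence results for the derivatives of the estimator, the second derivative being needed at a random point.

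On this route one must first prove that the mode estimator is consistent. The second derivative is then usually controlled uniformly, by discretization and exponential inequalities.

We use none of these steps. Conditionally on the covariates, the density estimator is a weighted sum of $k$ independent terms. One elementary inequality turns its pointwise second moments into a bound on the whole search interval. That bound gives consistency, the rate and the linearization together.

We do not prove the statement of [4] word for word. Its hypotheses are contradictory if read literally, and it is false once a sign convention is repaired (Remarks 3.1 and 4.1). We prove the same conclusion for the same estimator, with a weaker bias condition and one added condition, $kh^5\to\infty$. A separate argument shows that this condition is necessary. Hence no case in which the conclusion is true is lost.

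Several ideas are borrowed. Reducing a local average to conditions on its weights is due to Stone [17]. The conditional independence of nearest neighbors is classical (Kaufmann and Reiss [13], Biau and Devroye [2]). The computation of the constants $M_j$ follows Ferraty et al. [11]. For an unconditional density, rescaling around the mode and the sufficient condition $nh^5\to\infty$ appear in Eddy [9]. Measuring a remainder against $1+|v|$ is the device of Huber [12] and Pollard [15]; here we verify it by a one-dimensional Sobolev inequality. No result of these papers is used without proof.

Section 2 defines the estimator and Section 3 lists the hypotheses. Section 4 states the results and derives the limit law from two lemmas. Section 5 gives an example. The lemmas and the necessity of the bandwidth condition are proved in Section 6.

## 2. Model and estimator

Let $(X_i,Y_i)_{i\ge1}$ be independent copies of $(X,Y)\in\mathfrak F\times\mathbb R$, where $\mathfrak F$ is a separable Hilbert space. The first $n$ pairs are observed. Fix an index $\theta$ and a point $x$ in $\mathfrak F$. Given $X=z$, the response has a density $g_\theta^z$ which depends on $z$ only through $\langle z,\theta\rangle$. Put
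$$d(z)=|\langle z-x,\theta\rangle|,\qquad B(r)=\{z:d(z)\le r\},\qquad \phi(r)=\mathbb P(X\in B(r)).$$

Let $K$ be a kernel and $\beta=\beta_\theta(\cdot,x)$ a real-valued locating function. Write $d_i=d(X_i)$ and $\beta_i=\beta(X_i)$. Let $H$ be the $k$-th smallest of $d_1,\dots,d_n$, and put $K_i=K(d_i/H)$. The estimator (2.3) of [4] is
$$\widehat g(y)=\frac1h\sum_{j=1}^n w_j\,L\Big(\frac{y-Y_j}{h}\Big),\tag{2.1}$$
where
$$w_j=\frac{\Omega_jK_j}{\sum_i\Omega_iK_i},\qquad \Omega_j=\sum_iK_i\beta_i^2-\beta_j\sum_iK_i\beta_i .$$
Our $L$ and $h$ are $\delta^{(1)}$ and $h_\delta$ in [4]. If the denominator vanishes we set all $w_j=0$. Otherwise $\sum_jw_j=1$.

Write $g=g_\theta^x$ and $g_j=g_\theta^{X_j}$. The conditional mode $\mu=\mu_\theta(x)$ is the maximizer of $g$ on $S=[\mu-\xi,\mu+\xi]$, where $\xi>0$. Its estimator $\widehat\mu$ is any measurable maximizer of $\widehat g$ on $S$.

## 3. Hypotheses and notations

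The letters $c$ and $C$ denote positive nonrandom constants, which may change from line to line.

**(H1)** (i) $\phi$ is invertible near the origin: $\phi(0)=0$, and $\phi$ is continuous and strictly increasing on some $[0,r_0]$. For each $t\in[0,1]$, $\phi(tr)/\phi(r)\to\Psi(t)$ as $r\to0$.

(ii) There are $b_1,b_2>0$ such that, for $l=0,1,2$, for $z_1,z_2\in B(r_0)$ and for $y_1,y_2$ in a neighborhood of $S$,
$$|g_\theta^{z_1(l)}(y_1)-g_\theta^{z_2(l)}(y_2)|\le C\big(|\langle z_1-z_2,\theta\rangle|^{b_1}+|y_1-y_2|^{b_2}\big).$$

**(H2)** $\mu$ is the only maximizer of $g$ on $S$, and $g''(\mu)\ne0$.

**(H3)** $c\,d\le|\beta|\le C\,d$, and as $r\to0$,
$$r\int_{B(r)}\beta\,d\mathbb P_X=o\Big(\int_{B(r)}\beta^2\,d\mathbb P_X\Big).$$

**(H4)** $K$ is positive and of class $C^1$ on $[0,1]$, and zero elsewhere. $L$ is of class $C^2$ with compact support, $\int L=1$ and $\int tL(t)\,dt=0$.

**(H5)** $h\to0$ and $kh\to\infty$.

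**(H6)** $k/n\to0$.

**Remark 3.1.** These are the hypotheses of [4], with some requirements omitted. The condition $g''(\mu)\neq0$ is part of their theorem. The radius in their (H5) has mass $k/n$ by their (6.6), which gives $kh\to\infty$.

One convention has to be repaired. In [4], $\beta$ is declared nonnegative. But then $\int_{B(r)}\beta^2\,d\mathbb P_X\le Cr\int_{B(r)}\beta\,d\mathbb P_X$, which contradicts (H3). We therefore allow either sign, as in $\beta(z)=\langle z-x,\theta\rangle$. We also drop their requirement $\sup_{B(r)}|\beta-d|=o(r)$, which would again force $\beta\geq 0$ near $x$.

We use the notations
$$r_n=\phi^{-1}(k/n),\qquad a=(kh^3)^{-1/2},\qquad \lambda=a/h=(kh^5)^{-1/2},$$
$$M_j=K^j(1)-\int_0^1(K^j)'(t)\Psi(t)\,dt,\qquad \sigma^2=\frac{M_2}{M_1^2}\,g(\mu)\int L'(t)^2\,dt .$$
The smoothing bias of the derivative is
$$\rho(h)=\sup_{y\in S}\Big|\int L(t)g'(y-ht)\,dt-g'(y)\Big|.$$
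By (H1)(ii), $g'(y-ht)=g'(y)-htg''(y)+O(|ht|^{1+b_2})$. Hence (H4) gives
$$\rho(h)=O(h^{1+b_2}).\tag{3.1}$$

## 4. Main Results

**Theorem 4.1.** *Assume (H1)–(H6) and*
$$\sqrt{kh^3}\,\big(r_n^{b_1}+\rho(h)\big)\to0.\tag{4.1}$$
*If $kh^5\to\infty$, then*
$$\Big(\frac{kh^3\,g''(\mu)^2}{\sigma^2}\Big)^{1/2}(\widehat\mu-\mu)\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{4.2}$$

**Proposition 4.1.** *Assume (H1)–(H6) and (4.1).*

*(a) If $kh^5\to0$, then $\sqrt{kh^3}\,(\widehat\mu-\mu)\to0$ in probability.*

*(b) If $kh^5$ does not tend to infinity, then (4.2) fails.*

**Remark 4.1.** The bandwidth condition printed in [4] is $\sqrt{kh^3}\,(r_n^{b_1}+h^{b_2})\to0$. By (3.1), it implies (4.1). Moreover $b_2\le1$, since otherwise (H1)(ii) makes $g$ constant on $S$. The printed condition therefore gives $kh^5\le kh^{3+2b_2}\to0$, and by Proposition 4.1(a) the limit is $0$ rather than a normal law. The step that fails in [4] is the convergence of $\widehat g''$, whose variance is of order $(kh^5)^{-1}$.

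**Proof of Theorem 4.1.** We use two lemmas, proved in Section 6. The first involves only the covariates.

**Lemma 4.1.** *Under (H1)–(H6) and (4.1), $M_1$ and $M_2$ are positive and, in probability,*
$$H\to0,\qquad k\sum_jw_j^2\to\frac{M_2}{M_1^2},\qquad \sqrt{k/h}\,\max_j|w_j|\to0,\qquad \frac1a\sum_j|w_j|d_j^{b_1}\to0.\tag{4.3}$$

Every subsequence has a further subsequence along which (4.3) holds almost surely. By dominated convergence, it suffices to prove (4.2) along such a subsequence, conditionally on $(X_i)_{i\ge1}$. We may thus *freeze the design*: the $d_j$ and $w_j$ are numbers satisfying (4.3), and the $Y_j$ are independent with densities $g_j$. In particular $\sum_j w_j=1$ for large $n$.

**Lemma 4.2.** *Under (H1)–(H6) and (4.1), for a frozen design, for large $n$ and uniformly in $y\in S$,*
$$\operatorname{Var}\widehat g^{(l)}(y)\le Ca^2h^{2-2l}\qquad(l=0,1,2),$$
$$\mathbb E\widehat g'(y)-g'(y)=o(a),\qquad \mathbb E\widehat g''(y)-g''(y)=o(a)+O(h^{b_2}).$$
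*Moreover, $\widehat g'(\mu)/a\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$.*

We also use the following inequality. If $R$ is of class $C^1$ on an interval $J\ni0$, with $R(0)=0$, and if $p>0$, then
$$\sup_{v\in J}\frac{R(v)^2}{(1+|v|)^p}\le\int_J\frac{2|R(s)R'(s)|}{(1+|s|)^p}\,ds.\tag{4.4}$$
Indeed, $R(v)^2=\int_0^v2RR'$, and $|s|\le|v|$ on the range of integration.

Now put
$$T=\frac{\widehat\mu-\mu}{a},\qquad \Delta(v)=\frac{(\widehat g'-g')(\mu+av)}{a},\qquad \varepsilon=\sup_{|v|\le\xi/a}\frac{|\Delta(v)-\Delta(0)|}{1+|v|}.$$
Since $kh^5\to\infty$, both $\lambda$ and $a$ tend to $0$. Lemma 4.2 gives $\mathbb E\Delta(v)^2\le C$ and $\mathbb E\Delta'(v)^2\le C\lambda^2+o(1)\to0$, uniformly in $|v|\le\xi/a$. Apply (4.4) with $R=\Delta-\Delta(0)$ and $p=2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\varepsilon^2\le o(1)\int_{\mathbb R}\frac{ds}{(1+|s|)^2}\to0.\tag{4.5}$$

By (H2), the ratio $(g(\mu)-g(y))/(y-\mu)^2$ extends to a positive continuous function on $S$, so it is at least some $c$. As $\widehat g(\widehat\mu)\ge\widehat g(\mu)$,
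$$cT^2\le\frac{g(\mu)-g(\widehat\mu)}{a^2}\le\frac{(\widehat g-g)(\widehat\mu)-(\widehat g-g)(\mu)}{a^2}=\int_0^T\Delta(v)\,dv.\tag{4.6}$$
Hence $c|T|\le|\Delta(0)|+\varepsilon(1+|T|)$. Here $\Delta(0)=\widehat g'(\mu)/a=O_P(1)$ and $\varepsilon=o_P(1)$, so $T=O_P(1)$.

It follows that $\widehat\mu\to\mu$ in probability. With probability tending to one, $\widehat\mu$ is interior to $S$, and then
$$0=\frac{\widehat g'(\widehat\mu)}{a}=\frac{g'(\mu+aT)}{a}+\Delta(T)=g''(\mu)\,T+\Delta(0)+o_P(1).$$
Since $\Delta(0)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$, this proves (4.2). $\square$

## 5. Example

Let $x=0$, and let $\langle X,\theta\rangle$ be uniform on $[-1,1]$. Let $Y=\langle X,\theta\rangle+\eta$, where $\eta$ is standard normal and independent of $X$. Take
$$\beta(z)=\langle z,\theta\rangle,\qquad K(t)=(2-t)\mathbb 1_{[0,1]}(t),\qquad L(t)=\tfrac{35}{32}(1-t^2)_+^3,$$
with $k=\lfloor\sqrt n\rfloor$ and $h=k^{-\alpha}$, where $1/7<\alpha<1$.

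Then $\mu=0$, $\phi(r)=r$ on $[0,1]$ and $b_1=b_2=1$. Hypotheses (H1)–(H6) and (4.1) hold, as do the logarithmic conditions in (H5) and (H6) of [4]. One finds $M_2/M_1^2=28/27$ and $\int L'^2=35/11$.

- If $\alpha<1/5$, then $\sqrt{kh^3}\,\widehat\mu\xrightarrow{\mathcal D}\mathcal N\big(0,\frac{980}{297}\sqrt{2\pi}\big)$.
- If $\alpha=1/5$, this convergence fails.
- If $\alpha>1/5$, then $\sqrt{kh^3}\,\widehat\mu\to0$ in probability. This is the range allowed by the printed condition of [4].

## 6. Appendix

**Proof of Lemma 4.1.** For fixed $r>0$, the proportion of the $X_i$ in $B(r)$ tends to $\phi(r)>0$, whereas $k/n\to0$. So $H\to0$ almost surely. We work on the event $\{H\le r_0\}$, where almost surely the $k$ smallest distances are distinct and $B(H)$ contains exactly $k$ observations.

Put $u=\beta/H$, $u_i=\beta_i/H$, $Q_l=\sum_iK_iu_i^l$ and $\gamma=Q_1/Q_2$. Then $|u|\le C$ on $B(H)$, and
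$$w_j=\frac{K_j(1-\gamma u_j)}{Q_0-\gamma Q_1}.\tag{6.1}$$

Condition on the set $I$ of indices of the $k-1$ nearest observations, and on $(X_i)_{i\notin I}$. This fixes $H=\min_{i\notin I}d_i$, and the only constraint on each remaining observation is $d_i<H$. The $X_i$, $i\in I$, are therefore independent with law $\mathbb P_X(\cdot\mid B(H))$. Denote the mean under this law by $E_H$. For any function $f$ with $|f|\le C$ on $B(H)$, possibly depending on $H$, Chebyshev's inequality gives
$$\sum_{d_i\le H}f(X_i)=kE_Hf+O_P(1)\big(1+\sqrt{kE_Hf^2}\big).\tag{6.2}$$

For $F\in C^1[0,1]$ and $\psi$ bounded on $B(H)$, Fubini's theorem gives
$$E_H[F(d/H)\psi]=F(1)E_H\psi-\int_0^1F'(t)\,E_H[\psi\mathbb 1_{\{d\le tH\}}]\,dt.$$
Take first $F=K^j$ and $\psi=1$. By (H1)(i) and dominated convergence, $E_HK^j(d/H)\to M_j$, so $M_j\ge\min_{[0,1]}K^j>0$. Take next $F=K$ and $\psi=u$. By (H3), $\int_{B(r)}\beta\,d\mathbb P_X=o(r\phi(r))$, so $E_H[u\mathbb 1_{\{d\le tH\}}]\to0$ uniformly in $t\in[0,1]$. Thus $E_H[K(d/H)u]\to0$. By (6.2),
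$$\frac1k\sum_iK_i^j\xrightarrow{P}M_j\quad(j=1,2),\qquad Q_1=o_P(k).\tag{6.3}$$

We now show that $\gamma=O_P(1)$. Let $m=E_Hu^2$. By (H3) and (H4), $E_Hu=o(m)$ and $|K(d/H)-K(0)|\le C|u|$ on $B(H)$. Hence $E_H[K(d/H)u]=O(m)$, and (6.2) gives
$$Q_1=O_P(1)(1+km).$$
Applied to $f=u^2$, together with $2st\le s^2+t^2$, (6.2) also gives
$$km\le2\sum_{d_i\le H}u_i^2+O_P(1)\le CQ_2+O_P(1).$$
The $k$-th neighbor alone ensures $Q_2\ge c$. So $\gamma=O_P(1)$.

By (6.3), the denominator in (6.1) is $k(M_1+o_P(1))$. Therefore $\max_j|w_j|=O_P(1/k)$, and the third limit in (4.3) follows from $kh\to\infty$. Also
$$\sum_j(K_j\gamma u_j)^2\le C\gamma^2Q_2=C\gamma Q_1=o_P(k).$$
The second limit now follows from (6.1), (6.3) and the triangle inequality in $\ell^2$.

Finally, the number $N$ of observations in $B(r_n)$ is binomial with mean $k$. So only $(k-N)_+=O_P(\sqrt k)$ of the $k$ neighbors lie outside $B(r_n)$, and
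$$\sum_j|w_j|d_j^{b_1}=O_P\big(r_n^{b_1}+k^{-1/2}\big).$$
This is $o_P(a)$, by (4.1) and because $k^{-1/2}=ah^{3/2}$. $\square$

**Proof of Lemma 4.2.** A change of variable and $l$ integrations by parts give
$$\mathbb E\widehat g^{(l)}(y)=\sum_jw_j\int L(t)g_j^{(l)}(y-ht)\,dt=\int L(t)g^{(l)}(y-ht)\,dt+o(a).$$
The second equality uses $\sum_jw_j=1$, (H1)(ii) and the last limit in (4.3). The last integral differs from $g^{(l)}(y)$ by at most $\rho(h)=o(a)$ if $l=1$, and by $O(h^{b_2})$ if $l=2$.

By (H1)(ii), the densities $g_j$ with $w_j\ne0$ are uniformly bounded near $S$. Hence
$$\operatorname{Var}\widehat g^{(l)}(y)\le\frac1{h^{2l+1}}\sum_jw_j^2\int L^{(l)}(t)^2g_j(y-ht)\,dt\le\frac{C}{kh^{2l+1}}=Ca^2h^{2-2l}.$$

For the last assertion, write
$$\frac{\widehat g'(\mu)}{a}=\sum_j\sqrt{k/h}\;w_j\,L'\Big(\frac{\mu-Y_j}{h}\Big).$$
The terms are independent, and by (4.3) they are bounded by a sequence tending to $0$. The mean of the sum tends to $0$, because $g'(\mu)=0$. Since $H\to0$, we have, uniformly over the neighbors,
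$$\operatorname{Var}L'\Big(\frac{\mu-Y_j}{h}\Big)=h\int L'(t)^2g_j(\mu-ht)\,dt+O(h^2)=h\Big(g(\mu)\int L'^2+o(1)\Big).$$
So the variance of the sum tends to $\sigma^2$, which is positive because (H2) forces $g(\mu)>0$. Lindeberg's theorem applies. $\square$

The proof of Theorem 4.1 is now complete. The remaining argument serves only to show that its bandwidth condition cannot be removed.

**Proof of Proposition 4.1.** Pass to a subsequence along which $\lambda\ge\lambda_0>0$, and freeze the design along a further subsequence. In case (a) the initial subsequence is arbitrary. Lemma 4.2 and inequality (4.6) remain valid, since they do not use $kh^5\to\infty$.

For $|s|\le\xi/h$, put
$$Z(s)=\frac{(\widehat g-\mathbb E\widehat g)(\mu+hs)}{ah},\qquad R=Z-Z(0),\qquad V^2=\int_{-\xi/h}^{\xi/h}\frac{R(s)^2+R'(s)^2}{(1+|s|)^{3/2}}\,ds.$$
By Lemma 4.2, $R(s)$ and $R'(s)$ have variances at most $C$, so $\mathbb EV^2\le C$. By (4.4), $|R(s)|\le V(1+|s|)^{3/4}$. Splitting $\widehat g-g$ in (4.6) into its mean and its centered part, we get
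$$cT^2\le o(1)|T|+\lambda^{-1}R(\lambda T)\le o(1)|T|+V\big(\lambda^{-1}+\lambda^{-1/4}|T|^{3/4}\big).$$
Divide by $T^2$. For each fixed $z>0$ and large $n$,
$$|T|>z\quad\Longrightarrow\quad V\big(\lambda^{-1}z^{-2}+\lambda^{-1/4}z^{-5/4}\big)\ge c/2.\tag{6.4}$$

(a) Here $\lambda\to\infty$ and $V=O_P(1)$, so $\mathbb P(|T|>z)\to0$. Dominated convergence removes the conditioning.

(b) Each of $R(s)$ and $R'(s)$ is a sum of independent centered terms, bounded by $C\sqrt{k/h}\max_j|w_j|\to0$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have, for each fixed $\tau>0$, large $n$ and all $s$,
$$\mathbb E\cosh(\tau R(s))\le e^{C\tau^2},\qquad \mathbb E\cosh(\tau R'(s))\le e^{C\tau^2}.$$
Extend $R$ and $R'$ by zero, and let $\nu$ be the probability measure $\frac14(1+|s|)^{-3/2}ds$ on $\mathbb R$. Then $V^2=\frac12\int(8R^2+8R'^2)\,d\nu$. The function $t\mapsto\cosh(\tau\sqrt t)$ is convex on $[0,\infty)$, so Jensen's inequality gives $\mathbb E\cosh(\tau V)\le e^{8C\tau^2}$ for large $n$. By Markov's inequality with $\tau=v/(16C)$,
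$$\limsup\mathbb P(V\ge v)\le2e^{-cv^2}\qquad(v>0).$$
For $z\ge1$, (6.4) shows that $|T|>z$ forces $V\ge cz^{5/4}$. Consequently
$$\limsup\mathbb P(|T|>z)\le2\exp(-cz^{5/2}).$$
The constant $c$ does not depend on the frozen design. By Fatou's lemma, the same bound holds unconditionally along the subsequence. For large $z$ it is smaller than the tail of any given nondegenerate normal law, so (4.2) fails. $\square$

## 7. Conclusion and Perspectives

Under (H1)–(H6) and the bias condition (4.1), the limit law announced in [4] holds exactly when $kh^5\to\infty$. No logarithmic factor and no additional smoothness of the kernel are needed.

The covariates enter only through the four limits (4.3), so the same proof applies to other covariate-dependent local weights that sum to one and satisfy them. We have not identified the limit law when $kh^5$ tends to a positive constant. We have not treated dependent observations either, for which the conditioning arguments would have to be replaced.
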